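# Sharp Time Horizons for Stochastic Gradient Adaptive Filters with General Cost Functions and Ergodic Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stochastic gradient adaptive filter with small fixed stepsize $\mu$ is known to follow its averaged differential equation, almost surely, for $T/\mu$ iterations. This paper determines how far that horizon extends. The input is stationary and ergodic, with no mixing condition. The cost is even and convex, and the noise is i.i.d., symmetric, and independent of the input. Under the moment and smoothness hypotheses of the known result, the horizon extends to $T/\mu^2$. If the input and the error nonlinearity are bounded, it extends to $T/\mu^3$. Neither order can be improved within its class. If the nonlinearity is Lipschitz, the input is bounded or sub-Gaussian, and the noise satisfies a corresponding transport inequality, then a horizon $N_\mu$ is valid if and only if $\mu\log N_\mu\to0$. For bounded inputs in this last class, the exponent of the time spent in a small ball about the optimum is found to leading order, in probability. It does not depend on the input statistics.**

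## I. Introduction

Adaptive filters are usually left running for far longer than they take to converge. It is therefore important to know how long the parameter estimates stay near the optimum once they have reached it.

Let $\{X_k\}$ be an $\mathbb R^d$-valued input, and let $D_k=W^{*T}X_k+U_{k+1}$ be the desired response, where $\{U_k\}$ is noise. A cost function with derivative $f$ gives the algorithm

$$\hat W_{k+1}=\hat W_k+\mu f(D_k-\hat W_k^TX_k)X_k. \tag{1}$$

The choice $f(e)=e$ is the least mean squares (LMS) algorithm, and $f(e)=\operatorname{sgn}(e)$ is the signed error algorithm. The error $W_k=W_k^\mu=W^*-\hat W_k$ obeys

$$W_{k+1}=W_k-\mu f(W_k^TX_k+U_{k+1})X_k. \tag{2}$$

Let $W(t)$ solve the averaged differential equation. Call a deterministic horizon $N_\mu\ge1$ *admissible* if, with probability one (w.p. 1),

$$\lim_{\mu\to0}\ \max_{0\le k\le N_\mu}\|W_k^\mu-W(k\mu)\|=0. \tag{3}$$

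All stepsizes in (3) use the same realization of the data. The main theorem of Sharma, Sethares, and Bucklew [1], which builds on [2], is that $T/\mu$ is admissible for every $T$ when the input is stationary and ergodic. Thus the error reaches a small ball and stays there for a time of order $1/\mu$.

Longer times have been obtained under stronger assumptions on the dependence in the data. Large deviation methods give exponential escape estimates when the data are independent or Markov, or when limits of exponential moments are assumed to exist [3]–[6]. The time-uniform bounds of [7] require a conditional contraction at each step, and the transport bounds of [8], [9] use independent data. Ergodicity supplies none of these properties. Over a long horizon, an ergodic input can contain poorly exciting stretches that last much longer than $1/\mu$.

The closest recent work is that of Li and Wu [10]. For LMS with inputs that may average arbitrarily slowly, they prove pathwise stability, a Gaussian steady-state limit, and a diffusion limit over $T/\mu$ iterations. Their covariance identity for LMS with Gaussian noise is a linear counterpart of the exit bound in Appendix II.

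This paper extends the horizon of [1] to $T/\mu^2$ with no additional hypothesis. Under additional conditions on $f$, the noise, and the marginal law of the input, it extends the horizon to $T/\mu^3$ or to $e^{o(1/\mu)}$. Each horizon is optimal for its class, and none requires mixing.

Section II states the results, Section III specializes them to common algorithms, and Section IV summarizes. The proofs are in the Appendices.

## II. Analysis

Let $W_0$ be deterministic and let $B_r=\{w:\|w\|<r\}$. The following hypotheses of [1] are assumed throughout.

- A1) $f$ is nondecreasing and odd.
- A2) $\{X_k\}$ is stationary, ergodic, and zero mean, and $X_k$ has a density.
- A3) $\{U_k\}$ is i.i.d. and independent of $\{X_k\}$. Its law $P_U$ is symmetric, has zero mean, and has a bounded continuous density $h_U$.
- A4) $g(z)=E[f(z+U_1)]$ is continuously differentiable, $g'(0)>0$, and $|g'(z)|\le L_1|z|^q+L_2$ for a positive integer $q$.
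- A5) $E\|X_0\|^{q+2}<\infty$, and $E[\sup_{\|w\|\le K}\|X_0\|^2f(w^TX_0+U_1)^2]<\infty$ for every $K$.

The averaged equation is

$$\dot W=-E[g(W^TX_0)X_0],\qquad W(0)=W_0. \tag{4}$$

The result used from [1, eq. (11)] is that, under A1–A5, $\|W(t)\|$ decreases to zero and $T/\mu$ is admissible for every $T>0$.

***Theorem 1:*** *Under A1–A5, $T/\mu^2$ is admissible for every $T>0$. If $\limsup_{\mu\to0}\mu^2N_\mu=\infty$, there is an LMS example satisfying A1–A5 for which $N_\mu$ is not admissible.*

The obstruction in Theorem 1 is a single large sample. The next condition excludes it.

- B1) $\|X_k\|\le b$ and $|f|\le b$ for some constant $b$.

***Theorem 2:*** *Under A1–A5 and B1, $T/\mu^3$ is admissible for every $T>0$. If $\limsup_{\mu\to0}\mu^3N_\mu=\infty$, there is a signed error example with $d=2$, satisfying A1–A5 and B1, for which $N_\mu$ is not admissible.*

The obstruction here is the jump of $f$. In the example, one coordinate of the error is confined to a lattice. This causes a small bias, which a poorly exciting input converts into drift of the other coordinate. Drift under poor excitation was studied for LMS in [19], and the lattice structure of scalar sign recursions is used in [20].

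For Lipschitz $f$, a condition on the noise gives much longer horizons. For a law $Q$ on $\mathbb R$, let $H(Q)$ be its relative entropy with respect to $P_U$. Random variables are *quantile coupled* if they are obtained by applying their quantile functions to one uniform variable. This coupling minimizes the expectation of any convex function of their difference. The noise satisfies the transport inequality with cost $\rho$ if there is a constant $C_U$ such that

$$E\rho(u-u^0)\le C_UH(Q) \tag{5}$$

for every $Q$, where $u\sim Q$ and $u^0\sim P_U$ are quantile coupled. Two costs are used:

$$\rho_2(y)=y^2,\qquad \rho_1(y)=\begin{cases}y^2&|y|\le1\\2|y|-1&|y|>1.\end{cases}$$

Inequality (5) holds with $\rho_2$ for Gaussian noise [11], and hence for its Lipschitz images. It holds with $\rho_1$ for every law satisfying a Poincaré inequality [12], and hence for every log-concave density [13].

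- B2) $f$ is $L$-Lipschitz, $\|X_k\|\le b$, and (5) holds with $\rho_1$.
- B3) $f$ is $L$-Lipschitz, $Ee^{a\|X_0\|^2}<\infty$ for some $a>0$, and (5) holds with $\rho_2$.

***Theorem 3:*** *Assume A1–A5 and either B2 or B3. Then $N_\mu$ is admissible if and only if $\mu\log N_\mu\to0$.*

In the negative parts of Theorems 1–3, (3) fails even in probability. The example for Theorem 2 satisfies all of B2 and B3 except the Lipschitz condition, so that condition cannot simply be dropped.

Next consider a ball of fixed radius $\epsilon$. Choose $T$ with $\|W(T)\|<\epsilon$, and define

$$\tau_\epsilon=\min\{k\ge T/\mu:\|W_k\|\ge\epsilon\},\qquad v=E[f(U_1)^2],\qquad \Lambda=\frac{g'(0)}{v}.$$

Here $v>0$. Otherwise $|U_1|\le e_0=\sup\{e:f(e)=0\}<\infty$ and $h_U(e_0)=0$. Then $g(z)\le f(e_0+z)P(U_1\ge e_0-z)=o(z)$ as $z\downarrow0$, contrary to A4.

***Theorem 4:*** *Assume A1–A5 and B2. For every $\gamma>0$ there is an $\epsilon_0>0$, depending only on $\gamma,f,P_U$, and $b$, such that for $0<\epsilon\le\epsilon_0$,*

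$$\lim_{\mu\to0}P\left(e^{(\Lambda-\gamma)\epsilon^2/\mu}\le\tau_\epsilon\le e^{(\Lambda+\gamma)\epsilon^2/\mu}\right)=1. \tag{6}$$

The steady-state variance per coordinate given in [1] is $\sigma^2=\mu v/(2g'(0))$. The leading exponent in (6) is therefore $\epsilon^2/(2\sigma^2)$.

The main tool is an exit bound that holds for deterministic inputs with no excitation. The noise is conditioned on an escape and then coupled with its mirror image. The two trajectories must separate, and separation costs entropy. The stepwise entropy coupling is due to Marton [14] and Talagrand [11], and was developed for contracting dynamics in [15]. No strict contraction is available here. Its place is taken by the fact that the noise and the restoring force act along the same vector $X_k$, as in the $H^\infty$ theory of LMS [16].

## III. Applications

Assume A2 and A3 in each example.

### A. Signed Error and Dual Sign Algorithms

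Let $f$ be the sign function or an odd nondecreasing quantizer with finitely many levels. Suppose $h_U$ is positive at some jump of $f$. If $E\|X_0\|^3<\infty$, then $T/\mu^2$ is admissible. If the input is bounded, then $T/\mu^3$ is admissible.

### B. LMS and Dead Zone Algorithms

Let $f(e)=\operatorname{sgn}(e)(|e|-c)^+$ with $c\ge0$ and $P(|U_1|>c)>0$. Theorem 3 applies when the noise is Gaussian and the input has Gaussian marginals, however slowly its correlations decay. Theorems 3 and 4 apply to bounded inputs with log-concave noise, and

$$\Lambda=\frac{P(|U_1|>c)}{E[((|U_1|-c)^+)^2]}.$$

For LMS, $c=0$ and $\Lambda=1/E[U_1^2]$.

### C. Cubic Nonlinearity

Let $f(e)=e^3$, $\|X_k\|\le b$, and $|U_k|\le b$. Hold $f$ constant on each side of the interval $|e|\le b(\|W_0\|+2)$. This changes neither (2) nor (4) while the error has norm at most $\|W_0\|+1$. The modified function is bounded and Lipschitz, so $T/\mu^3$ is admissible. If the noise is also log-concave, Theorems 3 and 4 apply with $\Lambda=3E[U_1^2]/E[U_1^6]$.

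## IV. Summary

For ergodic inputs and independent symmetric noise, the almost sure approximation of [1] lasts for $T/\mu^2$ iterations under A1–A5. It lasts for $T/\mu^3$ iterations under B1, and for $e^{o(1/\mu)}$ iterations under B2 or B3.

The first two horizons are optimal over their classes, while the third is optimal for each system in its class. It remains open whether the signed error algorithm admits longer horizons, for all bounded ergodic inputs, under a particular smooth noise law such as the Gaussian. The momentum and leaky algorithms of [1] are not treated here.

## Appendices

The letters $c,C$ denote positive constants that may change from line to line and do not depend on the stepsize. Let $\mathcal F_k$ be generated by the entire input and $U_1,\dots,U_k$. Put

$$M_k=\sup_{\|w\|\le1}\|X_k\|\,|f(w^TX_k+U_{k+1})|.$$

By A5, $EM_0^2<\infty$. The supremum in A5 equals $\|X_0\|^2f(|U_1|+K\|X_0\|)^2$, so independence also gives $E[f(|U_1|+1)^2]<\infty$.

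The sequence $(X_k,U_{k+1})$ is stationary and ergodic. For any integrable stationary ergodic $\{Z_k\}$, the ergodic theorem gives, w.p. 1,

$$\max_{0\le m\le n\le N}\Big|\sum_{k=m}^{n-1}(Z_k-EZ_0)\Big|=o(N),\qquad \max_{k\le N}|Z_k|=o(N). \tag{7}$$

The *reference trajectory* $V^{\nu,m}$ is the solution of (2) with stepsize $\nu$ and the same data, started from $V_m=0$.

## Appendix I

This Appendix gives two pathwise estimates. With $z_k=W_k^TX_k$ and $\xi_k=f(z_k+U_{k+1})$,

$$\|W_{k+1}\|^2-\|W_k\|^2=-2\mu z_k\xi_k+\mu^2\|X_k\|^2\xi_k^2. \tag{8}$$

*Lemma 1:* Let $0<\delta<1$ and $\mu N_\mu\to\infty$. W.p. 1, the longest run of consecutive $k\le N_\mu$ with $\delta\le\|W_k^\mu\|\le1$ has length $o(N_\mu)$ as $\mu\to0$.

*Proof:* Let $J_k(w)=\int_0^{w^TX_k}f(y+U_{k+1})\,dy$. On the unit ball, $J_k$ is $M_k$-Lipschitz and bounded by $M_k$. Monotonicity gives $J_k(W_k)\le z_k\xi_k$.

The function $EJ_0(w)=E\int_0^{w^TX_0}g(y)\,dy$ is continuous and is positive for $w\ne0$. The $L^1$ ergodic theorem on a finite net, together with the Lipschitz bound, gives an integer $l$ for which

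$$\Psi_k=\min_{\delta\le\|w\|\le1}\frac1l\sum_{i<l}J_{k+i}(w)$$

has mean $c>0$. Consider a run $m\le k<n$ of length at least $l$. For $m\le k\le n-l$ and $i<l$, we have $\|W_{k+i}-W_k\|\le\mu\sum_{j<l}M_{k+j}$. Hence

$$\Psi_k\le\frac1l\sum_{i<l}J_{k+i}(W_{k+i})+\mu\sum_{i<l}M_{k+i}^2.$$

Sum over $k$. The end effects are at most $2l\max_{k\le N_\mu}M_k$, so (7) gives

$$\sum_{k=m}^{n-1}z_k\xi_k\ge c(n-m)-o(N_\mu)$$

uniformly over runs. Summing (8) now yields

$$0\le1-2\mu[c(n-m)-o(N_\mu)]+O(\mu^2N_\mu).$$

Therefore $n-m=o(N_\mu)$. ∎

The next estimate is a form of the stability argument in [17], [18].

*Lemma 2:* Let $V=V^{\nu,m}$ with $\nu\le\mu$, and put

$$\zeta_k=(W_k-V_k)^TX_k,\qquad e_k=\xi_k-f(V_k^TX_k+U_{k+1}),$$

$$\Xi_k=\big[\nu^2\|X_k\|^2e_k^2-2\nu\zeta_ke_k\big]^+.$$

If $\|W_k\|\le1$ for $m\le k<n$, then

$$\|W_n-V_n\|\le\Big(\|W_m\|^2+\sum_{k=m}^{n-1}\Xi_k\Big)^{1/2}+(\mu-\nu)\sum_{k=m}^{n-1}M_k. \tag{9}$$

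Moreover, $\zeta_ke_k\ge0$. If $f$ is $L$-Lipschitz and $\nu L\|X_k\|^2\le2$, then $\Xi_k=0$.

*Proof:* For $\Delta_k=W_k-V_k$,

$$\Delta_{k+1}=\Delta_k-\nu e_kX_k-(\mu-\nu)\xi_kX_k.$$

Thus $\|\Delta_{k+1}\|\le(\|\Delta_k\|^2+\Xi_k)^{1/2}+(\mu-\nu)M_k$. Induction and the triangle inequality in $\mathbb R^2$ give (9). Monotonicity gives $\zeta_ke_k\ge0$, and in the Lipschitz case $\zeta_ke_k\ge e_k^2/L$. ∎

## Appendix II

Here the inputs $x_0,\dots,x_{n-1}$ are deterministic, and $V=V^{\nu,0}$. By A3, the results apply conditionally on a random input and from any starting time.

Given an input $x$, points $w,w'\in B_r$, and laws $Q,Q'$, let $u\sim Q$, $u'\sim Q'$, and $u^0\sim P_U$ be quantile coupled. Write

$$z=w^Tx,\qquad z'=w'^Tx,\qquad \zeta=z-z',$$

$$e=f(z+u)-f(z'+u'),\qquad \bar H=H(Q)+H(Q').$$

*Lemma 3:* Let $\kappa>0$, $\beta\ge0$, and $0<K\le\infty$. Suppose that

$$E[\nu^2\|x\|^2e^2-2\nu\zeta e]\le\kappa\bar H+\beta \tag{10}$$

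for each $x=x_k$, all $w,w'\in B_r$, and all $Q,Q'$ supported in $[-K,K]$ with $\bar H<\infty$. Then, for $0<\theta<1$,

$$P\Big(\max_{k\le n}\|V_k\|\ge r\Big)\le C_{d,\theta}\,n\exp\Big(-\frac{4\theta^2r^2-n\beta}{2\kappa}\Big)+nP(|U_1|>K). \tag{11}$$

*Proof:* Choose $C_{d,\theta}$ unit vectors such that every $w$ satisfies $\alpha^Tw\ge\theta\|w\|$ for one of them. Fix such an $\alpha$ and a time $t\le n$. Let $A$ be the set of noise sequences in $[-K,K]^t$ for which $V$ first leaves $B_r$ at time $t$, with $\alpha^TV_t\ge\theta r$. Suppose $p=P(A)>0$.

Negating the noise negates the trajectory, because $f$ is odd and $V_0=0$. On $-A$, the trajectory therefore first exits at time $t$ with $\alpha^TV_t\le-\theta r$. By symmetry, $P(-A)=p$.

Generate two noise sequences, one with the law conditioned on $A$ and one with the law conditioned on $-A$. At each step, use a fresh uniform variable to quantile couple their conditional laws given their respective pasts. Each sequence has relative entropy $\log(1/p)$ with respect to $P_U^{\otimes t}$. By the chain rule, the expected sum of the $t$ values of $\bar H$ is $2\log(1/p)$.

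The resulting trajectories $V,V'$ both lie in $B_r$ before time $t$. The left side of (10) is the conditional mean increment of $\|V_k-V_k'\|^2$. Hence

$$4\theta^2r^2\le E\|V_t-V_t'\|^2\le2\kappa\log(1/p)+n\beta.$$

Solve for $p$, sum over $\alpha$ and $t$, and add the probability that some $|U_k|$ exceeds $K$. ∎

*Lemma 4:* For all sufficiently small $r$ and $\nu$,

$$P\Big(\max_{k\le n}\|V_k\|\ge r\Big)\le Cne^{-sr^2/\nu} \tag{12}$$

in each of the following cases:

- a) under B1, for some $s>0$, if $\|x_k\|\le b$ and $n\le sr^2\nu^{-3}$;
- b) under B2, for any fixed $0<s<\Lambda$, if $\|x_k\|\le b$;
- c) under B3, for some $s>0$, if $\nu L\|x_k\|^2\le1$.

The constants and thresholds do not depend on $n$ or on the input sequence.

*Proof of a):* Let $\phi$ be nondecreasing with $|\phi|\le b$. Quantile coupling and Pinsker's inequality give

$$E|\phi(u)-\phi(u^0)|=\int|Q(\phi\le y)-P_U(\phi\le y)|\,dy\le2b\sqrt{H(Q)/2}.$$

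Thus $e^0=f(z+u^0)-f(z'+u^0)$ satisfies $E|e-e^0|\le2b\sqrt{\bar H}$. Also $\zeta e^0\ge0$, and for small $r$, A4 gives

$$c|\zeta|\le E|e^0|=|g(z)-g(z')|\le C|\zeta|.$$

Since $e^2\le2b|e|$, the left side of (10) is at most

$$C\nu^2\big(|\zeta|+\sqrt{\bar H}\big)-2c\nu\zeta^2+4b\nu|\zeta|\sqrt{\bar H}\le C_1\nu\bar H+C_1\nu^3,$$

by Young's inequality. Apply Lemma 3 with $K=\infty$ and $\theta=1/2$, and take $s=1/(4C_1)$.

*Proof of b):* Apply (5) to $P_U$ conditioned on $[y,\infty)$. Jensen's inequality gives

$$P(U_1\ge y)\le e^{-y/C_U},\qquad y\ge1. \tag{13}$$

Choose $s_1>s$, $v_1>v$, and $g_1<g'(0)$ with $s_1v_1<g_1$. By (13), the second derivative in $t$ of $\log Ee^{t(f(z+U_1)-g(z))}$ is jointly continuous near $(t,z)=(0,0)$, where it equals $v$. For small $r$ it follows that

$$g'(z)\ge g_1,\qquad \log Ee^{t(f(z+U_1)-g(z))}\le v_1t^2/2$$

whenever $|z|\le br$ and $|t|\le2s_1br$.

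Use the entropy inequality $\int\phi\,dQ\le H(Q)+\log\int e^\phi\,dP_U$, with $t=-s_1\zeta$ for $(Q,z)$ and $t=s_1\zeta$ for $(Q',z')$. Adding the two bounds gives

$$-\zeta Ee\le\bar H/s_1-(g_1-s_1v_1)\zeta^2.$$

For $K\ge1$ and $|y|\le K$, we have $y^2\le K\rho_1(y)$. Convexity of $\rho_1$ and (5) give

$$E(u-u')^2\le4K\,E\rho_1\big((u-u')/2\big)\le2KC_U\bar H.$$

Hence $Ee^2\le2L^2(\zeta^2+2KC_U\bar H)$. Take $K=\chi/\nu$ for a constant $\chi>0$. For small $\nu$, (10) then holds with

$$\beta=0,\qquad\kappa=(2/s_1+4b^2L^2C_U\chi)\nu.$$

Choose $\chi$ small and $\theta$ near one so that $2\theta^2\nu/\kappa\ge s$. By (13), the last term of (11) is at most $2ne^{-sr^2/\nu}$ once $sr^2\le\chi/C_U$. This proves (12), with a threshold for $r$ that depends only on $s,f,P_U$, and $b$.

*Proof of c):* Since $(\zeta+u-u')e\ge e^2/L$,

$$\nu^2\|x\|^2e^2-2\nu\zeta e\le-\nu e^2/L+2\nu(u-u')e\le\nu L(u-u')^2.$$

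By (5), $E(u-u')^2\le2C_U\bar H$. Apply Lemma 3 with $\kappa=2LC_U\nu$, $\beta=0$, and $K=\infty$. ∎

## Appendix III

This Appendix proves the positive parts of Theorems 1 and 2.

Fix a small $\delta<1/4$, choose $T_0$ with $\|W(T_0)\|<\delta$, and let $m_0=\lfloor T_0/\mu\rfloor$. By [1], w.p. 1, $\|W_{m_0}\|<\delta$ for all small $\mu$. It suffices to show that, w.p. 1, for all small $\mu$,

$$\|W_k\|<4\delta,\qquad m_0\le k\le N_\mu. \tag{14}$$

Indeed, the upper limit in (3) is then at most $5\delta$, and $\delta$ can decrease to zero along a sequence.

Let $N_\mu=T\mu^{-p}$, with $p=2$ for Theorem 1 and $p=3$ for Theorem 2. Let $\nu$ range over the grid $\{j^{-1/3}:j\ge1\}$.

*Claim:* There is an $\eta>0$ such that, w.p. 1, the following hold for all small grid values $\nu$, all $m\le N_\nu$, and all $m\le n\le m+\eta\nu^{-p}$:

- i) $\|V_n^{\nu,m}\|<\delta$;
- ii) $\sum_{k=m}^{n-1}\Xi_k\le\delta^2$ for every sequence $W_m,\dots,W_{n-1}$ in the unit ball.

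Assume the claim, and suppose (14) first fails at time $n$. Let $m<n$ be the last time with $\|W_m\|<\delta$, and let $\nu$ be the largest grid value not exceeding $\mu$. Then $\mu-\nu=O(\mu^4)$. For small $\mu$, Lemma 1 gives $n-m\le\eta\nu^{-p}$. By (9) and (7),

$$\|W_n\|\le\delta+\sqrt2\,\delta+O(\mu^4N_\mu)<4\delta,$$

a contradiction. It remains to prove the claim.

*The case $p=2$:* Choose $\eta$ with $8\eta EM_0^2\le\delta^2$, and put $\beta=\delta^2/56$. Apply (7) to $M_k^2$ and to $\|X_k\|^3$, which is integrable by A5. W.p. 1, for all small $\nu$ and throughout the windows in the claim,

$$\nu^2\sum_{k=m}^{n-1}M_k^2\le\delta^2/4,\qquad2\nu M_k\le\beta,\qquad\|X_k\|\le\nu^{-2/3}. \tag{15}$$

Since $\Xi_k\le4\nu^2M_k^2$ while both trajectories are in the unit ball, ii) follows from i).

To prove i), fix $\nu,m$ and write $z_k=V_k^TX_k$ and $\bar z_k=\min(|z_k|,1)$. If $|z_k|\le\nu^{-2/3}$, set

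$$Y_k=\min\{\beta,\,-2\nu|z_k|f(\bar z_k+U_{k+1}\operatorname{sgn}z_k)\},$$

and otherwise set $Y_k=0$. Suppose (15) holds and $V$ first leaves $B_\delta$ at time $n$. Monotonicity gives $-2\nu z_kf(z_k+U_{k+1})\le Y_k$ for $m\le k<n$. By (8), $\sum_{k=m}^{n-1}Y_k\ge\delta^2/2$.

Now $g(y)\ge cy$ on $[0,1]$. When $|z_k|\le\nu^{-2/3}$, it follows that

$$E[Y_k|\mathcal F_k]\le-c\nu|z_k|\bar z_k,\qquad E[Y_k^2|\mathcal F_k]\le C\nu^2z_k^2\le C\nu^{4/3}|z_k|\bar z_k.$$

Take $\lambda=\log(1/\nu)/(4\beta)$, so that $e^{\lambda\beta}=\nu^{-1/4}$. Taylor's formula gives

$$E[e^{\lambda Y_k}|\mathcal F_k]\le1-\lambda\nu|z_k|\bar z_k(c-C\lambda\nu^{1/12})\le1$$

for small $\nu$. When $|z_k|>\nu^{-2/3}$, the conditional mean equals one. The maximal inequality for nonnegative supermartingales therefore yields

$$P\Big(\sup_n\sum_{k=m}^{n-1}Y_k\ge\delta^2/2\Big)\le e^{-\lambda\delta^2/2}=\nu^7.$$

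This is summable over $m\le N_\nu$ and the grid, so the Borel–Cantelli lemma proves i).

*The case $p=3$:* For $\eta\le s\delta^2$, i) follows from Lemma 4a and the Borel–Cantelli lemma.

For ii), note that $\Xi_k>0$ forces $|\zeta_k|\le\nu b^3$. With $y_k=V_k^TX_k+U_{k+1}$, this gives

$$\Xi_k\le4b^4\nu^2I_k,\qquad I_k=\frac{f(y_k+\nu b^3)-f(y_k-\nu b^3)}{2b}\in[0,1].$$

The variable $I_k$ does not involve $W_k$. Since $h_U$ is bounded and $\int[f(y+t)-f(y-t)]\,dy\le4bt$, we have $E[I_k|\mathcal F_k]\le C\nu$. Using $e^{I_k}\le1+2I_k$ over a window of at most $\eta\nu^{-3}$ steps gives

$$P\Big(4b^4\nu^2\sum I_k>\delta^2\Big)\le\exp\Big[\Big(2C\eta-\frac{\delta^2}{4b^4}\Big)\nu^{-2}\Big].$$

For small $\eta$, this is summable over $m\le N_\nu$ and the grid. This proves ii). ∎

## Appendix IV

This Appendix proves Theorems 3 and 4.

*Sufficiency in Theorem 3:* Under B2 or B3, $Ee^{a\|X_0\|^2}<\infty$ for some $a>0$. Take $s$ from Lemma 4, and take $\delta,m_0$ as in Appendix III. Fix $0<c<\min(a/L,s\delta^2/4)$ and let $n_j=\lceil e^{cj}\rceil$. On $[1/j,1/(j-1))$, place a grid of spacing $n_j^{-2}$ starting at $1/j$.

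By (7), w.p. 1, $\max_{k\le n_j}\|X_k\|^2\le a^{-1}\log n_j$ for large $j$. Thus $\nu L\|X_k\|^2\le1$ for all $k\le n_j$ and all $\nu$ in the $j$th grid.

Condition on the input. By (12), the probability that some $V^{\nu,m}$, with $\nu$ in this grid and $m\le n_j$, leaves $B_\delta$ by time $n_j$ is at most

$$Cn_j^4e^{-s\delta^2(j-1)}.$$

This is summable, so w.p. 1 there is no such exit for large $j$.

For $\mu\in[1/j,1/(j-1))$, apply Lemma 2 with $m=m_0$ and the largest grid value $\nu\le\mu$. All $\Xi_k$ vanish. Induction on $n$ gives $\|W_n\|\le2\delta+O(1/n_j)$ for $m_0\le n\le n_j$. Hence (14) holds up to $e^{c/\mu}$, which eventually exceeds $N_\mu$ if $\mu\log N_\mu\to0$.

*Necessity in Theorem 3:* Suppose $N_\mu\ge e^{2c'/\mu}$ along a sequence $\mu\to0$, for some $c'>0$. Since $v>0$, there is a $u_0$ with $f(u_0)>0$ and $p=P(U_1\ge u_0)>0$. Let $X_{k,1}$ be the first coordinate of $X_k$. Fix $\epsilon_1>0$ so small that

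$$Z_k=|X_{k,1}|\big(f(u_0)-L\epsilon_1\|X_k\|\big)$$

has mean $2c>0$.

For $\epsilon\le\epsilon_1$, choose $T$ with $\|W(T)\|<\epsilon/2$. Cut $[T/\mu,N_\mu]$ into blocks of length $l=\lceil2\epsilon/(c\mu)\rceil$. Eventually there are at least $e^{c'/\mu}$ blocks. Call a block *good* if $\sum Z_k\ge cl$ on it. By stationarity, the ergodic theorem, and Markov's inequality, at least half the blocks are good with probability tending to one.

Given the input, the event that $U_{k+1}\operatorname{sgn}X_{k,1}\ge u_0$ throughout a block has probability $p^l$, independently across blocks. Fix $\epsilon$ so small that $p^le^{c'/\mu}\to\infty$. With probability tending to one, this event occurs in some good block.

If $W_k$ stayed in $B_\epsilon$ throughout that block, its first coordinate would decrease by at least $\mu\sum Z_k\ge2\epsilon$, which is impossible. The maximum in (3) is therefore at least $\epsilon/2$ with probability tending to one. ∎

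*Lower bound in Theorem 4:* Fix a positive $s\in(\Lambda-\gamma,\Lambda)$, and let $\epsilon<1$ be small enough for Lemma 4b. Choose $\delta\in(0,\epsilon)$ with $s(\epsilon-\delta)^2>(\Lambda-\gamma)\epsilon^2$, and choose $T_0>T$ with $\|W(T_0)\|<\delta$. Let $m_0=\lfloor T_0/\mu\rfloor$.

By [1], with probability tending to one, $\tau_\epsilon>m_0$ and $\|W_{m_0}\|<\delta$. For small $\mu$, Lemma 2 with $\nu=\mu$ shows that $W$ cannot then leave $B_\epsilon$ before $V^{\mu,m_0}$ leaves $B_{\epsilon-\delta}$. By (12), the probability that the latter occurs within $e^{(\Lambda-\gamma)\epsilon^2/\mu}$ steps tends to zero.

*Upper bound in Theorem 4:* Fix $s\in(\Lambda,\Lambda+\gamma)$, and put $\xi=f(z+U_1)$ and $Y=\min(-2z\xi,1)$. The function $e^{s\min(y,1)}-1-sy$ is bounded in modulus by $Cy^2$ and is asymptotic to $s^2y^2/2$ at zero. By dominated convergence, as $z\to0$,

$$Ee^{sY}=1+2s(sv-g'(0))z^2+o(z^2),$$

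$$E[e^{sY}\min(\xi^2,1)]\to E[\min(f(U_1)^2,1)]>0.$$

For small $\epsilon$ and $|z|\le b\epsilon$, the first expectation is at least one and the second is bounded away from zero.

Let $\Phi(w)=\exp[s\min(\|w\|^2/\mu,\ \epsilon^2/\mu+2)]$, and suppose $\mu b^2\le1$. If $W_k\in B_\epsilon$, then (8) gives

$$\Phi(W_{k+1})\ge\Phi(W_k)\,e^{s\min(-2z_k\xi_k,1)}\big(1+s\mu\|X_k\|^2\min(\xi_k^2,1)\big).$$

Since $\Phi\ge1$, it follows that $E[\Phi(W_{k+1})|\mathcal F_k]\ge\Phi(W_k)+c\mu\|X_k\|^2$. Stopping at $\tau_\epsilon\wedge n$ yields

$$c\mu\,P(\tau_\epsilon>n\mid\mathcal F_0)\sum_{T/\mu\le k<n}\|X_k\|^2\le e^{s\epsilon^2/\mu+2s}.$$

For $n=\lfloor e^{(\Lambda+\gamma)\epsilon^2/\mu}\rfloor$, the sum is asymptotic to $nE\|X_0\|^2$ w.p. 1. The conditional probability tends to zero, and bounded convergence completes the proof. ∎

## Appendix V

This Appendix constructs the examples for Theorems 1 and 2. In both, $W_0=0$, so $W(t)\equiv0$.

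*Example for Theorem 1:* Let $d=1$ and $f(e)=e$, and let the $X_k$ be i.i.d. uniform on $[-2,-1]\cup[1,2]$. Choose $\mu_j\downarrow0$ with $\mu_j\le1/2$ and $\mu_j^2N_{\mu_j}\ge4^j$.

Let $U_k$ be the sum of a standard Gaussian and an independent discrete variable. The latter takes each of the values $\pm3/\mu_j$ with probability $2^{-j}\mu_j^2$ and is otherwise zero. The noise has finite variance, so A1–A5 hold.

Since $P(|U_1|\ge3/\mu_j)\ge2^{-j}\mu_j^2$, such a sample occurs by time $N_{\mu_j}$ with probability tending to one. If $|W_k|<1$ just before that sample, the next step has length at least $3-2\mu_j\ge2$. Thus the error leaves $B_1$. ∎

*Example for Theorem 2:* Let $d=2$, $f=\operatorname{sgn}$, and $\eta_j=2^{-j-1}$ for $j\ge1$. Choose stepsizes successively so that

$$\mu_1\le1/20,\qquad\mu_{j+1}\le\mu_j^2,\qquad\mu_j^3N_{\mu_j}\ge\eta_j^{-10}.$$

One further smallness condition on $\mu_j$ is imposed below.

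*1) The noise.* For $|u|\le1/2$, set

$$h_U(u)=\frac12\Big(1+\sum_j\eta_j\cos(2\pi u/\mu_j)\Big).$$

Extend this to a positive, even, continuous density that equals the standard Gaussian density for large $|u|$. This law is a Lipschitz image of a Gaussian, so it satisfies (5) with either cost. For $|z|\le1/2$, we have $1/2\le g'(z)\le3/2$ and

$$g(z)=z+\sum_jr_j(z),\qquad r_j(z)=\frac{\eta_j\mu_j}{2\pi}\sin(2\pi z/\mu_j).$$

Fix $j$ and write $\mu,\eta,r$ for $\mu_j,\eta_j,r_j$. Then $g=G+r+O(\mu^2)$, where $G(z)=z+\sum_{i<j}r_i(z)$ is smooth and odd. In step 2), $C$ is absolute, while $C_j$ may depend on $j$ and $\mu_1,\dots,\mu_{j-1}$.

*2) An input block that forces escape.* Let $n=\lceil\eta^{-6}\mu^{-3}\rceil$. The block starts with $(\alpha,0)$, where $\alpha$ is uniform on $[0,1]$. It continues with $n$ repetitions of the pair

$$(1,\eta^3\mu),\qquad(2,0).$$

Run (2) with stepsize $\mu$ from any state. Let $(S_i,Y_i)$ be the state after the first input and $i$ pairs. Let $\xi_i,\xi_i'$ be the values of $f$ in the next pair. Then

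$$S_{i+1}=S_i-\mu(\xi_i+2\xi_i'),\qquad Y_{i+1}=Y_i-\eta^3\mu^2\xi_i. \tag{16}$$

In particular, $S_i\equiv S_0\pmod\mu$.

Condition on $(S_0,Y_0)\in B_{1/5}$. Let $\sigma$ be the smaller of $n$ and the first $i$ with $(S_i,Y_i)\notin B_{1/5}$. Write $E_i$ for expectation given the history through $i$ pairs. For $i<\sigma$,

$$E_i\xi_i=g(S_i+\eta^3\mu Y_i),\qquad E_i\xi_i'=E_i\,g(2S_i-2\mu\xi_i), \tag{17}$$

and all arguments of $g$ lie in $[-1/2,1/2]$. Thus $E_i(\xi_i+2\xi_i')=g(S_i)+2g(2S_i)+O(\mu)$. Expanding the fourth power gives

$$E_i(S_{i+1}^4-S_i^4)\le-10\mu S_i^4+C\mu^2S_i^2+C\mu^4\le-\mu S_i^4+C\mu^3.$$

Consequently,

$$E\sum_{i<\sigma}S_i^4\le1/\mu+Cn\mu^2\le Cn\mu^2. \tag{18}$$

Put $\varphi=2\pi S_0/\mu$ and

$$D=2r(S_0)-r(2S_0)=\frac{\eta\mu}{2\pi}(2\sin\varphi-\sin2\varphi).$$

The function $r$ has period $\mu$. Also $|2G(S_i)-G(2S_i)|\le C_j|S_i|^3$ and $|E_i\xi_i|\le C(|S_i|+\mu)$. Expanding $G$ about $2S_i$ in (17) therefore gives

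$$\begin{aligned}|E_i(2\xi_i-\xi_i')-D|&\le C\eta^3\mu+C_j(|S_i|^3+\mu|S_i|+\mu^2)\\&\le C\eta^3\mu+C_j(\mu^{-1/2}S_i^4+\mu^{3/2}).\end{aligned} \tag{19}$$

On the other hand, $2\xi_i-\xi_i'=\frac52\xi_i-\frac12(\xi_i+2\xi_i')$, and each coordinate changes by at most one between times $0$ and $\sigma$. By (16),

$$\Big|\sum_{i<\sigma}(2\xi_i-\xi_i')\Big|\le3\eta^{-3}\mu^{-2}\le3n\eta^3\mu.$$

Taking expectations and using (18) and (19),

$$|D|\,E\sigma\le Cn\eta^3\mu+C_jn\mu^{3/2}.$$

Require $\mu_j$ to be so small that $C_j\mu_j^{1/2}\le\eta_j^3$. Then

$$P(\sigma=n\mid S_0,Y_0)\le\min\Big\{1,\frac{C\eta^2}{|2\sin\varphi-\sin2\varphi|}\Big\}.$$

The first input moves the first coordinate by $\pm\mu\alpha$. Hence $\varphi$ modulo $2\pi$ has density at most twice the uniform density. The denominator has finitely many zeros in a period. By bounded convergence, the probability of staying in $B_{1/5}$ throughout the block tends to zero as $j\to\infty$, uniformly in the starting state.

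*3) Giving the inputs a density.* Let $l_j=2n+1$ be the block length. Add to each input an independent vector uniform on the disc of radius $l_j^{-3}$.

Run the perturbed and unperturbed recursions from the same point of $B_{1/6}$, with the same noise. While their values of $f$ have agreed, their states differ by at most $l_j^{-2}$, and the arguments of $f$ differ by at most $Cl_j^{-2}$. A disagreement within the block thus has probability at most $C\|h_U\|_\infty/l_j$. The perturbed block, called type $j$, therefore forces an exit from $B_{1/6}$ with probability tending to one.

*4) A stationary ergodic input.* Concatenate independent blocks, choosing type $j$ with probability $\eta_j/l_j$. With the remaining probability, use a single vector uniform on the unit disc. The mean block length is less than two.

The block type and the position within the block form an irreducible positive recurrent Markov chain. Start it in its invariant law. The input is a function of this chain and an independent i.i.d. sequence, so it is stationary and ergodic. It is also bounded and has a density. Multiplying the inputs by independent fair signs makes their mean zero and, by symmetry of the noise, leaves the law of (2) unchanged. Thus A1–A5 and B1 hold.

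Among the first $K_j=\lceil l_j/\eta_j^2\rceil$ complete blocks, one has type $j$ with probability at least $1-e^{-1/\eta_j}$. By Markov's inequality, with probability at least $1-2\eta_j$ their total length is at most

$$K_j/\eta_j\le C\eta_j^{-9}\mu_j^{-3}=o(N_{\mu_j}).$$

The initial incomplete block has finite length. Applying step 3) to the first complete block of type $j$ gives

$$\lim_{j\to\infty}P\Big(\max_{k\le N_{\mu_j}}\|W_k^{\mu_j}\|\ge1/6\Big)=1.\qquad∎$$
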